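\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\title{Step Complexity Bounds for Generative Models\\ with Arbitrary Forward Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models and next-scale autoregressive models learn to reverse a forward process in a small number of steps. Existing step bounds treat one process at a time, which leaves open how much a better process could save. We answer this question for worst-case distributions on $n$ bits. For the variational likelihood bound, masking is optimal up to an additive $O(\log n)$ bits. Every $K$-step model loses at least $n/(2K)-O(\log n)$ bits, whatever its forward process and output head, as long as the learned parameters of the process and the output of each network call take $\poly(n)$ bits. The hard distribution has a one-step generator in $\mathsf{TC}^0$. For sample quality the answer is different. One fixed forward process turns a single regression, evaluated once on pure noise, into an accurate sampler for every distribution. More generally, with exact conditionals, $K$ factorized steps need $\widetilde\Theta(n^2/K)$ binary tokens in total.
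\end{abstract}

\section{Introduction}

Many successful generative models share one design. A forward process turns a data point into a sequence of latent variables, and a network learns to predict each latent variable from the earlier ones. Gaussian diffusion adds noise \cite{hja20}, discrete diffusion masks or replaces tokens \cite{ajh21,sas24}, and the Visual AutoRegressive (VAR) model encodes an image as a pyramid of token maps \cite{tjy24}. Each generation step costs one network call, so the number of steps controls the latency.

However, a long step has a price. Its tokens are usually drawn independently, and the dependence among them is lost. Recent work tries to reduce this loss with new masking processes \cite{yklh26,crz26}, learned forward processes \cite{bpkz26}, and output heads that model some of the dependence \cite{acd26,lbko26}. On the theoretical side, \cite{jhc25} proposes the study of more flexible forward processes.

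The known lower bounds do not say how far this program can go, because each concerns a particular process, such as masking \cite{fgg25,ccl25,wlll26} or uniform replacement \cite{dhw26}. We therefore ask:
\begin{center}
{\it How many generation steps can be saved by choosing the best possible forward process?}
\end{center}

The answer depends on whether the model is judged by its evidence lower bound (ELBO) or by its samples. For the ELBO, we track how many bits about the data point have been revealed after each step. For a hashed source, the step that carries this count past the surprisal of the data point wastes the excess, and masking wastes essentially no more. For samples, we show that a forward process can probe all surprisal levels at once by hiding its noise level.

Our contributions, for distributions on $\{0,1\}^n$, are the following:
\begin{itemize}
\item {\bf Masking is minimax optimal for the ELBO} (Theorem~\ref{thm:likelihood}). No $K$-step architecture with a $B$-bit interface improves on the worst-case ELBO gap of masked diffusion by more than $O(\log(nB))$ bits. This gap lies between $n/(2K)-1/2$ and $n/(2K-2)$. The competing process may be nonlocal, continuous, adaptive or learned. The same comparison holds for a random hash of any source without heavy atoms.
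\item {\bf One network call suffices for sampling} (Theorem~\ref{thm:sampling}, Part 1). We give a data-independent two-step process whose factorized sampler is accurate for every distribution. Its first step is pure noise, and its second step tolerates inverse-polynomial regression error. With masked conditionals, polynomially many rounds are necessary even if each round makes polynomially many calls \cite{agr24}.
\item {\bf Steps trade against tokens} (Theorem~\ref{thm:sampling}, Part 2). Up to logarithmic factors, $K\ge4$ factorized steps and $T$ binary tokens suffice for all distributions if and only if $KT\ge n^2$, for $K\le n$. In particular, a fixed multi-scale tokenizer with $O(n)$ tokens over a bounded vocabulary needs $\Omega(n/\log^2 n)$ scales.
\end{itemize}

{\bf Roadmap.} Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:pre} collects notation and tools, and Section~\ref{sec:model} defines the models. Section~\ref{sec:likelihood} proves the results on likelihood, and Section~\ref{sec:sampling} proves the results on sampling. Section~\ref{sec:conclusion} concludes.

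\section{Related Work}\label{sec:related}

\subsection{Step Complexity of Discrete Diffusion}
For masking in a random order, \cite{lc25} bounds the error caused by parallel decoding, and \cite{ccl25,lz25} compute it exactly. We use their identity in Lemma~\ref{lem:mask}. Linear lower bounds for masked models appear in \cite{fgg25,ccl25}. The work \cite{wlll26} treats adaptive unmasking rules and finds a mixture of codebooks that needs $\Theta(n/\log n)$ rounds. For uniform replacement, \cite{dhw26} shows that $\tau$-leaping needs a nearly linear number of steps. With polynomially many masked queries per round, $\widetilde O(\sqrt n)$ rounds suffice \cite{abc25} and $\widetilde\Omega(n^{1/3})$ are necessary \cite{agr24}. All of these results fix the forward process. We are not aware of an earlier bound that optimizes over it.

\subsection{Few-Step Generative Models}
\paragraph{Richer processes and heads.} The work \cite{yklh26} bounds the factorization error of a single mask token from below and then replaces that token by a random mask. Other proposals use several masks \cite{crz26}, learn the process \cite{bpkz26}, or couple the tokens of one step \cite{acd26,lbko26}. Our likelihood bound limits what such changes can do for the ELBO in the worst case.

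\paragraph{Data-dependent targets.} Few-step generation is possible when the intermediate targets are tailored to the distribution. In \cite{jhc25} they are the gate values of a circuit that samples it. In consistency models \cite{sdcs23} they come from a teacher or from the model itself. The targets of our two-step process are computed from one data point and fresh randomness.

\subsection{Information Theory and Sketching}
Lemma~\ref{lem:transfer} is a soft covering argument in the tradition of \cite{wyn75,hv93}, made uniform over adaptive strategies. Our likelihood problem resembles communication over asymmetric channels, where only the receiver knows the source \cite{am01,adhp06}. The scheduling game of Section~\ref{sec:schedule} is a discrete form of the inspection game in \cite{dia82}. Our samplers use precision sampling, a technique from streaming algorithms that divides each weight by a random number \cite{ako11,jst11}. We realize these random weights as the likelihood of a forward process. Recovering a sample from short independent messages is studied in \cite{act20}.

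\section{Preliminary}\label{sec:pre}
Section~\ref{sec:notation} fixes notation. Section~\ref{sec:schedule} defines the quantity that governs the ELBO. Section~\ref{sec:tools} gives two facts about hashing.

\subsection{Basic Notations}\label{sec:notation}
Throughout, $n\ge2$, $1\le K\le n$ and $\X:=\{0,1\}^n$. We write $[n]:=\{1,\dots,n\}$ and $t^+:=\max\{t,0\}$. The function $\log$, the entropy $H$ and the divergence $\KL$ use base two. Total variation distance is denoted by $\TV$. A $\mathsf{TC}^0$ circuit is a non-uniform threshold circuit of constant depth and polynomial size.

\subsection{Key Concepts in Scheduling}\label{sec:schedule}

\begin{definition}[Schedule and overshoot]\label{def:schedule}
A schedule is a sequence of integers $0=s_0\le s_1\le\dots\le s_K=n$. For $\ell\in[n]$, let $s(\ell):=\min\{s_k:s_k\ge\ell\}$. For a distribution $\rho$ on $[n]$, define
\[
G_K(\rho):=\min_s\sum_{\ell=1}^n\rho_\ell\,(s(\ell)-\ell),\qquad \Gamma(n,K):=\max_\rho G_K(\rho).
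\]
\end{definition}

\begin{lemma}[Value of the scheduling game]\label{lem:game}
There is a random schedule with $\E[s(\ell)-\ell]\le\Gamma(n,K)$ for all $\ell\in[n]$. Moreover, $\Gamma(n,K)\ge n/(2K)-1/2$, and $\Gamma(n,K)\le n/(2K-2)$ for $K\ge2$.
\end{lemma}
\begin{proof}
The first claim is the minimax theorem for finite games. For uniform $\rho$, a schedule with increments $d_k$ costs $\sum_k d_k(d_k-1)/(2n)\ge n/(2K)-1/2$. For the upper bound, let $d=\lceil n/(K-1)\rceil$, draw $o$ uniformly from $[d]$, and put $s_k=\min\{n,o+(k-1)d\}$ for $k\ge1$. Each $\ell$ then has expected overshoot at most $(d-1)/2$.
\end{proof}

\subsection{Basic Tools}\label{sec:tools}
A random map $F:\X\to\X$ is \emph{$t$-wise independent} if its values at any $t$ or fewer distinct points are independent and uniform. A random polynomial of degree less than $t$ over $\mathbb F_{2^n}$ has this property.

\begin{lemma}[Polynomial hashing in $\mathsf{TC}^0$]\label{lem:tc0}
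Every polynomial of degree less than $t$ over $\mathbb F_{2^n}$ can be evaluated by a threshold circuit of constant depth and size $\poly(n,t)$.
\end{lemma}
\begin{proof}
View field elements as integer polynomials with $0/1$ coefficients. Before reduction, the desired value is a sum of $t$ products of at most $t$ such polynomials, so its coefficients are at most $tn^t$. Substitute the next larger power of two for the variable. The coefficients can then be read from a sum of products of integers. Iterated addition and iterated multiplication of integers are in $\mathsf{TC}^0$ \cite{hab02}. Reducing modulo $2$ and modulo the field polynomial requires only parities of fixed sets of bits.
\end{proof}

Next, we prove a crude form of the moment bound in \cite{br94}.

\begin{lemma}[Moments under limited independence]\label{lem:moment}
Let $t$ be even and $\xi\le1$. Let $Y_u\in[0,\xi]$ be finitely many $t$-wise independent random variables with $\sum_u\E Y_u\le1$. Then $\E\big(\sum_u(Y_u-\E Y_u)\big)^t\le(t\sqrt\xi)^t$.
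\end{lemma}
\begin{proof}
Expand the power, and group the terms by the partition of $[t]$ that records which factors share an index. Partitions with a singleton contribute zero. For $j\ge2$ we have $\E|Y_u-\E Y_u|^j\le\xi^{j-1}\E Y_u$. Hence a partition without singletons, having $c\le t/2$ blocks, contributes at most $\xi^{t-c}\le\xi^{t/2}$. There are at most $t^t$ partitions.
\end{proof}

\section{Model Formulation}\label{sec:model}
Section~\ref{sec:arch} defines general architectures, and Section~\ref{sec:maskdef} defines masked diffusion. Section~\ref{sec:tokenizer} defines the samplers that we study. Section~\ref{sec:hashed} introduces the sources used in the lower bounds. Latent variables are always numbered in the order of generation.

\subsection{Architectures and the ELBO Gap}\label{sec:arch}

\begin{definition}[Architecture and network]\label{def:arch}
A $K$-step architecture with a $B$-bit interface, where $B\ge1$, acts on histories $h_0=z_0$ and $h_k=(h_{k-1},a_k,z_k)$ with $a_k\in\{0,1\}^B$. It consists of:
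\begin{itemize}
\item a law $\nu$ for the shared randomness $z_0$;
\item forward kernels $e_k(z_k\mid x,h_{k-1},a_k)$ for $k\in[K]$ and $x\in\X$;
\item output heads $q_k(z_k\mid h_{k-1},a_k)$ for $k\in[K]$.
\end{itemize}
The last latent variable $z_K$ has a component in $\X$, called the output, and $e_K$ always sets this component to $x$. A network is any measurable rule that chooses $a_k$ from $h_{k-1}$.
\end{definition}

The architecture is fixed before the data distribution. The network may depend on the data distribution in any way and has unlimited size. A decoder from latent variables to data is part of $q_K$.

\begin{definition}[ELBO gap]
Fix an architecture, a network and a distribution $p$ on $\X$. Let $P$ be the law of $h_K$ when $x\sim p$ and the $z_k$ are drawn from the forward kernels. Let $Q$ be its law when the $z_k$ are drawn from the heads. The gap is the excess of the negative ELBO over the entropy:
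\[
\E_P\Big[\sum_{k=1}^K\log\frac{e_k}{q_k}\Big]-H(p)=\KL(P\|Q).
\]
We write $\gap(p)$ for its infimum over all networks.
\end{definition}

\begin{remark}[Scope]
Any joint law of the latent variables given $x$ can be factored into forward kernels. The string $a_k$ holds the finite-precision output of the network, such as logits, covariances, mixture parameters or the positions to reveal next. If the forward process, heads or decoder have learned weights, these are included in $a_1$ and count toward $B$. Some bound on $B$ is needed, since otherwise one head could describe all of $p$.

The latent spaces may be any standard Borel spaces. We write sums and mass functions. In general, $e_k$ and $q_k$ should be read as densities with respect to the kernel $q_k+\sum_xe_k(\cdot\mid x,\cdot)$, and the proofs are unchanged.
\end{remark}

\subsection{Masked Diffusion}\label{sec:maskdef}

\begin{definition}[Masked diffusion]
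The shared randomness consists of a uniform ordering of the coordinates and an independent, possibly random, schedule $s$. Step $k$ reveals the coordinates of ranks $s_{k-1}+1,\dots,s_k$. The head draws them independently from their conditional marginals given the coordinates already revealed. We write $\gap_{\rm mask}(p,s)$ for the resulting gap.
\end{definition}

Replacing each marginal $\alpha$ by $(\lfloor2n\alpha\rfloor+1)/(2n+2)$ costs at most $n\log(1+1/n)<2$ bits. So an interface of $O(n\log n)$ bits is enough for this model.

\subsection{Tokenizers and Factorized Samplers}\label{sec:tokenizer}

\begin{definition}[Tokenizer]
A $K$-step tokenizer with vocabulary size $V$ consists of shared randomness $z_0$, forward kernels $e_k(z_k\mid x,z_{<k})$ with $z_k\in[V]^{m_k}$ and $m_k\ge1$, and a decoder from $z_{\le K}$ to $\X$. None of these depends on the data distribution. The tokenizer has $T=\sum_km_k$ tokens. It is binary if $V=2$, and lossless if the decoder always recovers $x$ from the forward process.
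\end{definition}

\begin{definition}[Factorized sampler]
The factorized sampler for $p$ draws $z_0$ from its law. In step $k$, it draws the tokens $z_{k,i}$ independently from their conditional marginals given $z_{<k}$, computed for the forward process with $x\sim p$. It then applies the decoder. At histories of probability zero it follows a fixed rule that does not depend on $p$.
\end{definition}

These marginals minimize the teacher-forced cross-entropy, so this is the sampler that ideal training produces.

\subsection{Hashed Sources}\label{sec:hashed}

\begin{definition}[Hashed source]
Let $\mu$ be a distribution on $\X$, and let $F:\X\to\X$. We write $\mu_F$ for the law of $F(u)$ with $u\sim\mu$. The level of $u$ is $\ell(u):=\min\{n,\lceil\log(1/\mu(u))\rceil\}$, and $\rho_\mu$ is the law of $\ell(u)$.
\end{definition}

We always have $\mu(u)\le2^{1-\ell(u)}$. If $\ell(u)<n$, we also have $\mu(u)\ge2^{-\ell(u)}$.

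\section{Step Complexity of Likelihood}\label{sec:likelihood}
Section~\ref{sec:maskgap} computes the gap of masked diffusion. Section~\ref{sec:transfer} compares a hashed source with the uniform source. Section~\ref{sec:anygap} uses this comparison to bound the gap of every architecture, and Section~\ref{sec:main1} combines the bounds. In this section,
\[
\Delta:=5+\lceil2\log(nK^2B)\rceil=O(\log(nB)).
\]
In Lemmas~\ref{lem:maskhash}--\ref{lem:lower}, we assume that $\Delta\le n$, that $\max_u\mu(u)\le2^{-\Delta}$, and that $F$ is $2KB$-wise independent. In particular, every level is at least $\Delta$.

\subsection{Computing the Gap of Masked Diffusion}\label{sec:maskgap}

\begin{lemma}[Masking on an arbitrary source]\label{lem:mask}
The random schedule $s$ of Lemma~\ref{lem:game} satisfies $\gap_{\rm mask}(p,s)\le\Gamma(n,K)$ for every $p$.
\end{lemma}
\begin{proof}
We first derive the identity of \cite{ccl25,lz25}. For $0\le i<n$, let $H_i$ be the entropy of the coordinate of rank $i+1$ given those of ranks $1,\dots,i$, averaged over the ordering. Put $H_n=0$. By symmetry, and since conditioning reduces entropy, $1\ge H_0\ge\dots\ge H_n$. So the numbers $\rho_\ell=H_{\ell-1}-H_\ell$ are nonnegative and have sum at most one.

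For a fixed schedule, the negative ELBO is
\[
\sum_k(s_k-s_{k-1})H_{s_{k-1}}=\sum_\ell\rho_\ell\sum_k(s_k-s_{k-1})\one[s_{k-1}<\ell]=\sum_\ell\rho_\ell\,s(\ell).
\]
The chain rule gives $H(p)=\sum_iH_i=\sum_\ell\rho_\ell\,\ell$. The gap is therefore $\sum_\ell\rho_\ell(s(\ell)-\ell)$. Averaging over $s$ completes the proof.
\end{proof}

\begin{lemma}[Masking on a hashed source]\label{lem:maskhash}
There is a schedule $s'$, not depending on $F$, with $\E_F\gap_{\rm mask}(\mu_F,s')\le G_K(\rho_\mu)+2\Delta$.
\end{lemma}
\begin{proof}
Suppose that $j$ fixed coordinates of $x=F(u)$ have been revealed. Call $u'$ a candidate if $\ell(u')\le j-\Delta$ and $F(u')$ agrees with these coordinates. To predict another coordinate, give probability $1-1/n$ to its value in $F(u')$ for the first candidate $u'$. If there is no candidate, use a fair coin.

At most $2^{j-\Delta}$ points have level at most $j-\Delta$. So a candidate other than $u$ exists with probability at most $2^{-\Delta}$, and in that case the log loss is at most $\log n$. Otherwise the loss is at most $2/n$ if $\ell(u)\le j-\Delta$, and it is $1$ if not. The true conditional marginal does at least as well, so its expected loss is at most $\Pr[\ell(u)>j-\Delta]+3/n$.

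Let $s$ attain $G_K(\rho_\mu)$. Put $s'_0=0$ and $s'_k=\min\{n,s_k+\Delta\}$ for $k\ge1$. The expected negative ELBO is at most
\[
3+\E_u\sum_k(s'_k-s'_{k-1})\one[s'_{k-1}<\ell(u)+\Delta]\le3+\Delta+\E_u\,s(\ell(u)),
\]
because the terms with $s_{k-1}\ge\ell(u)$ vanish. By pairwise independence and Jensen's inequality,
\[
\E_FH(\mu_F)\ge-\E_u\log(\mu(u)+2^{-n})\ge\E_u\,\ell(u)-2.
\]
The expected gap is thus at most $G_K(\rho_\mu)+\Delta+5$.
\end{proof}

\subsection{Comparing Hashed and Uniform Sources}\label{sec:transfer}
Fix an architecture. For a history $h_k$ that some data point can produce, define
\[
L_{h_k}(x):=\prod_{j\le k}e_j(z_j\mid x,h_{j-1},a_j),\qquad
\pi_{h_k}(x):=\frac{L_{h_k}(x)}{\sum_{x'}L_{h_k}(x')},\qquad
I_k:=n+\log\pi_{h_k}(x).
\]
Here $\pi_{h_k}$ is the posterior under a uniform prior, and $I_k$ counts the bits revealed about $x$. The history records the strings $a_j$, so these functions do not depend on the network. Along the forward process, $I_0=0$, $I_k\le n$ and $I_K=n$.

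For a given network, we consider two laws of $(u,x,h_K)$. In both, $u\sim\mu$ and the history is drawn from the forward kernels given $x$.
\begin{itemize}
\item Under $P$, we have $x=F(u)$.
\item Under the reference law $R$, the point $x$ is uniform and independent of $u$.
\end{itemize}
The next lemma says that these laws agree on fixed tests, up to and including the step in which $I_k$ first exceeds $\ell(u)-\Delta$. This holds even though the network knows $F$.

\begin{lemma}[Adaptive soft covering]\label{lem:transfer}
Let $k\in[K]$, and let $g(u,x,h_k)\in[0,1]$ satisfy the following conditions:
\begin{itemize}
\item The function $g$ depends neither on $F$ nor on the network.
\item It vanishes unless $I_{k-1}\le\ell(u)-\Delta$.
\end{itemize}
Then $\E_F\sup|\E_Pg-\E_Rg|\le1/(nK)$, where the supremum is over all networks.
\end{lemma}
\begin{proof}
Put $t=2KB$ and $\xi=2^{1-\Delta}$. Write $y=(h_{k-1},a_k)$ and $\pi_y=\pi_{h_{k-1}}$. Let $\bar g(u,x,y)$ be the average of $g$ over $z_k\sim e_k(\cdot\mid x,y)$. By Bayes' rule, the probability of $y$ given $x$ is $R(y)2^n\pi_y(x)$. Define
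\[
Y_u(y):=\mu(u)\,2^n\pi_y(F(u))\,\bar g(u,F(u),y),\qquad D_F(y):=\sum_u\big(Y_u(y)-\E_FY_u(y)\big).
\]
Since $\E_FY_u(y)=\mu(u)\sum_x\pi_y(x)\bar g(u,x,y)$, for each $F$ and each network we have
\[
\E_Pg-\E_Rg=\sum_yR(y)D_F(y).
\]
For fixed $y$, the $Y_u(y)$ are $t$-wise independent, and their means sum to at most one. The second condition on $g$ and the bound $\mu(u)\le2^{1-\ell(u)}$ give $Y_u(y)\in[0,\xi]$. Hence $\E_FD_F(y)^t\le(t\sqrt\xi)^t$ by Lemma~\ref{lem:moment}.

For $a\in\{0,1\}^{kB}$, let $R_a$ be the reference law when the network outputs the fixed strings $a_1,\dots,a_k$. For any network, $R(y)$ is either zero or equal to $R_a(y)$, where $a$ is the sequence recorded in $y$. Since $t$ is even, Jensen's inequality gives
\[
|\E_Pg-\E_Rg|^t\le\sum_yR(y)D_F(y)^t\le\sum_a\sum_yR_a(y)D_F(y)^t.
\]
The right side does not depend on the network, and its expectation is at most $2^{KB}(t\sqrt\xi)^t$. Taking $t$-th roots bounds the expected supremum by $\sqrt2\,t\sqrt\xi=4KB\,2^{-\Delta/2}\le1/(nK)$.
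\end{proof}

\subsection{Bounding the Gap of an Arbitrary Architecture}\label{sec:anygap}

\begin{lemma}[Overshoot lower bound]\label{lem:lower}
Every $K$-step architecture with a $B$-bit interface satisfies $\E_F\gap(\mu_F)\ge G_K(\rho_\mu)-2\Delta$.
\end{lemma}
\begin{proof}
Fix $F$ and a network. Write $\ell=\ell(u)$, and define
\[
\tau:=\min\{k:I_k>\ell-\Delta\}\in[K],\qquad W:=(I_\tau-\ell)^+\in[0,n].
\]

{\bf Step 1: the overshoot under $R$.} Given $(x,h_K)$, define a schedule by $s_0=0$ and
\[
s_k=\min\Big\{n,\ \Delta+\Big\lceil\max_{0\le j\le k}I_j\Big\rceil\Big\}\quad\text{for }k\in[K].
\]
The running maximum at time $\tau$ is $I_\tau$, so $\ell\le s_\tau\le I_\tau+\Delta+1$. It follows that $W\ge s(\ell)-\ell-\Delta-1$. Under $R$, the schedule is independent of $u$. Therefore
\begin{equation}\label{eq:ref}
\E_RW\ge G_K(\rho_\mu)-\Delta-1.
\end{equation}

{\bf Step 2: the overshoot under $P$.} Define
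\[
A_k:=\frac{\prod_{j\le k}q_j}{2^{-n}\sum_{x'}L_{h_k}(x')},\qquad C_k:=\prod_{j>k}\frac{q_j}{e_j}.
\]
These are likelihood ratios, so $\E_RA_k\le1$ and $\E_PC_k\le1$. Markov's inequality and a union bound over $k$ give
\begin{equation}\label{eq:markov}
R[A_\tau>nK]\le1/n,\qquad P[C_\tau>nK]\le1/n.
\end{equation}
The ratio $A_k$ is a function of $h_k$ that depends only on the architecture. Thus $g_k:=(W/n)\one[\tau=k,\ A_k\le nK]$ meets both conditions of Lemma~\ref{lem:transfer}. Let $\varepsilon(F):=n\sum_k\sup|\E_Pg_k-\E_Rg_k|$, so that $\E_F\varepsilon(F)\le1$. Summing over $k$ and using \eqref{eq:ref} and \eqref{eq:markov}, we get
\begin{equation}\label{eq:planted}
\E_P\big[W\one[A_\tau\le nK]\big]\ge G_K(\rho_\mu)-\Delta-2-\varepsilon(F).
\end{equation}

{\bf Step 3: from overshoot to the gap.} Let $\Lambda:=\log(P(h_K)/Q(h_K))$, so that the gap of the network is $\E_P\Lambda$. The history $h_K$ determines $x$. Hence, for every $k$,
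\[
\Lambda=\log\mu_F(x)+I_k-\log A_k-\log C_k.
\]
If $W>0$, then $\ell<n$, and so $\mu_F(x)\ge\mu(u)\ge2^{-\ell}$. Taking $k=\tau$ shows that, $P$-almost surely,
\[
\Lambda^+\ge W\one[A_\tau\le nK]-n\one[C_\tau>nK]-2\log(nK).
\]
Indeed, the right side is nonpositive unless $W>0$ and both ratios are at most $nK$. Also $\E_P(-\Lambda)^+\le\E_P2^{-\Lambda}\le1$. With \eqref{eq:markov} and \eqref{eq:planted}, this yields
\[
\E_P\Lambda\ge G_K(\rho_\mu)-\Delta-4-2\log(nK)-\varepsilon(F).
\]
This bound holds for every network. Take the infimum over networks, average over $F$, and use $5+2\log(nK)\le\Delta$.
\end{proof}

\subsection{Main Result}\label{sec:main1}

\begin{theorem}[Masking is optimal for the ELBO]\label{thm:likelihood}
Fix any $K$-step architecture with a $B$-bit interface.
\begin{itemize}
\item Part 1. There is a distribution $p^*$ on $\X$ with $\gap(p^*)\ge\Gamma(n,K)-4\Delta$. It is sampled exactly from $n$ fair bits by a threshold circuit of constant depth and size $\poly(n,B)$. Masked diffusion with one fixed law of the schedule has gap at most $\Gamma(n,K)$ on every distribution.
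\item Part 2. Let $\mu$ be any distribution on $\X$ with $\max_u\mu(u)\le2^{-\Delta}$, and let $F$ be $2KB$-wise independent. Then some schedule $s'$ satisfies
\[
\E_F\gap_{\rm mask}(\mu_F,s')\le\E_F\gap(\mu_F)+4\Delta.
\]
\end{itemize}
\end{theorem}
\begin{proof}
The hypothesis of Part 2 forces $\Delta\le n$, so Part 2 follows from Lemmas~\ref{lem:maskhash} and~\ref{lem:lower}. The upper bound in Part 1 is Lemma~\ref{lem:mask}. The lower bound is trivial if $\Delta>n$, so assume $\Delta\le n$.

Take $\rho$ with $G_K(\rho)=\Gamma(n,K)$. Move its mass below level $\Delta$ to level $\Delta$. This lowers $G_K$ by at most $\Delta$. Next, round each $\rho_\ell$ with $\ell<n$ down to a multiple of $2^{-\ell}$, and move the remainder to level $n$. This lowers $G_K$ by at most $n2^{1-\Delta}\le1$.

Partition $\{0,\dots,2^n-1\}$ into consecutive intervals, using $2^\ell\rho_\ell$ intervals of length $2^{n-\ell}$ in order of increasing $\ell$. Let $\mu$ be the law of the left endpoint of the interval containing a uniform integer. Then $\rho_\mu=\rho$. By Lemma~\ref{lem:lower}, some polynomial $F$ of degree less than $2KB$ has $\gap(\mu_F)\ge\Gamma(n,K)-3\Delta-1$. Put $p^*=\mu_F$.

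Each interval starts at a multiple of its length. To sample $p^*$, compare a uniform integer with at most $n$ fixed thresholds to find its level $\ell$, clear its last $n-\ell$ bits, and apply Lemma~\ref{lem:tc0}.
\end{proof}

For $B=\poly(n)$, a worst-case gap of $O(\log n)$ bits therefore requires $\Omega(n/\log n)$ steps. A model with $O(\log n)$ scales loses $\Omega(n/\log n)$ bits.

\section{Step Complexity of Sampling}\label{sec:sampling}
We now ask only that the decoded output have nearly the right law. Section~\ref{sec:samplelower} proves a lower bound for every tokenizer. Section~\ref{sec:isolate} shows how random weights isolate a sample. Sections~\ref{sec:two} and~\ref{sec:trade} build tokenizers from these weights, and Section~\ref{sec:main2} states the result.

\subsection{Bounding the Error of an Arbitrary Tokenizer}\label{sec:samplelower}

\begin{lemma}[Sampling lower bound]\label{lem:samplelower}
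There is an absolute constant $C$ with the following property. For every tokenizer, there is a distribution $p$ of full support whose factorized sampler has total variation error at least
\[
\frac12-\frac{C\log n}{n}\sum_{k=1}^K\sqrt{Vm_k}.
\]
\end{lemma}
\begin{proof}
Let $L=\lfloor n/2\rfloor$. For each $j\in[L]$, let $\mu$ have a class of $2^j$ atoms of mass $2^{-j}/L$. Take $F$ pairwise independent, and let $p_F$ be the equal mixture of $\mu_F$ and the uniform distribution. We compare the sampler for $p_F$ with a reference sampler that does not depend on $F$.

{\bf Step 1: the reference sampler.} At histories that no $x$ can produce, it follows the same fixed rule as the factorized sampler. Fix any other history $z_{<k}$, and let $\pi$ be its posterior under the uniform prior. Put $w(u,x):=\mu(u)2^n\pi(x)$. Call a pair $(u,x)$ light if $w(u,x)\le n^{-2}$, heavy if $w(u,x)>1$, and medium otherwise. Define
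\[
\lambda(x):=\mu\{u:(u,x)\text{ is light}\},\qquad\widetilde\pi(x)\propto\pi(x)(1+\lambda(x)).
\]
Let $\phi_{i,v}(x)$ be the forward probability that $z_{k,i}=v$ given $x$ and $z_{<k}$. The reference sampler draws the tokens independently with probabilities $r_{i,v}:=\E_{\widetilde\pi}\phi_{i,v}$.

{\bf Step 2: the error in one step.} Let $\psi(x)$ be the vector with entries $(\phi_{i,v}(x)-r_{i,v})/\sqrt{r_{i,v}}$. We omit the entries with $r_{i,v}=0$, which have probability zero under both samplers. Then $\E_{\widetilde\pi}\psi=0$. Since $\pi\le2\widetilde\pi$ and $\phi_{i,v}^2\le\phi_{i,v}$, we also have $\E_\pi\|\psi\|_2^2\le2Vm_k$.

Write $w_u=w(u,F(u))$. The posterior under $p_F$ is proportional to $\pi+\sum_uw_u\delta_{F(u)}$. Hence the sum over tokens of the $\chi^2$-divergences from the reference marginals is
\[
\frac{\|Y\|_2^2}{(1+\sum_uw_u)^2},\qquad\text{where }Y:=\E_\pi\psi+\sum_uw_u\psi(F(u)).
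\]
Relative entropy in nats is additive over products and is at most $\chi^2$. By Pinsker's inequality, the two laws of $z_k$ are within total variation $\min\{1,\|Y\|_2\}$. We split the sum in $Y$ according to the type of $(u,F(u))$.
\begin{itemize}
\item The light terms have total mean $\E_\pi[\lambda\psi]=-\E_\pi\psi$. Together with $\E_\pi\psi$, they form a vector of mean zero. By pairwise independence, its expected squared norm is at most $n^{-2}\E_\pi\|\psi\|_2^2\le2Vm_k/n^2$.
\item For each $x$, at most $2\log n+1$ classes are medium, and each class has mass $1/L$. So the expected norm of the medium terms is at most $\sqrt{2Vm_k}\,(2\log n+1)/L$.
\item For each $x$, class $j$ is heavy only if $2^j<2^n\pi(x)/L$. So at most $2^{n+1}\pi(x)/L$ atoms are heavy for $x$, and the expected number of heavy terms is at most $2/L$.
\end{itemize}
The expected total variation distance in this step is therefore $O(\sqrt{Vm_k}\log n/n)$.

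{\bf Step 3: the output.} Couple the two samplers step by step. The probability that they ever differ is at most the sum of the one-step distances, averaged over reference histories. The law of these histories does not depend on $F$, so Step 2 bounds the expectation of each summand.

Let $S$ be the image under $F$ of the support of $\mu$. The reference output is independent of $F$, so it lies in $S$ with probability at most $2^{L+1-n}=O(1/n)$. On the other hand, $p_F(S)\ge1/2$ for every $F$. The claimed bound thus holds on average over $F$, and hence for some $F$.
\end{proof}

\subsection{Isolating a Sample}\label{sec:isolate}
This subsection is a form of precision sampling \cite{ako11,jst11}. Fix $\delta\in(0,1/10]$, and put
\[
\theta:=\delta^{-3},\quad d:=2n+2\lceil\log(\theta/\delta)\rceil,\quad N:=2^d,\quad\kappa:=\sum_{j=1}^N\frac1j,\quad M:=\lceil\kappa\theta\ln(1/\delta)\rceil.
\]
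Then $n\le\kappa\le d\le\sqrt N$, and so $\kappa\theta/N\le\delta2^{-n}$.

Identify the field $\mathbb F_N$ with $[N]$, and embed $\X$ among its nonzero elements. A \emph{seed} is a pair $y=(\alpha,\beta)\in\mathbb F_N^2$. Given a distribution $p$, define
\[
U_y(x):=\alpha x+\beta\in[N],\quad w_y(x):=\frac{N}{\kappa U_y(x)},\quad b_y(x):=p(x)w_y(x),\quad S_y:=\sum_xb_y(x).
\]
For a uniform seed, the weights $w_y(x)$ are pairwise independent and have mean one. We say that $y$ \emph{isolates} $x$ if $b_y(x)\ge\theta+1$ and $S_y-b_y(x)\le\theta/2$. A seed isolates at most one point.

\begin{lemma}[Isolation]\label{lem:isolate}
Let $y,y_1,\dots,y_M$ be independent uniform seeds. Let $\mathcal E_x$ be the event that some $i$ has $S_{y_i}\ge\theta-1$ and that the first such seed isolates $x$.
\begin{itemize}
\item Part 1. For every $t\ge\theta$, we have $\Pr[S_y\ge t-1]\le(1+7\delta)/(\kappa t)$.
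\item Part 2. Suppose that, outside an event of probability $\zeta$, a random point $\widehat x$ equals $x$ whenever $\mathcal E_x$ holds. Then the law of $\widehat x$ is within total variation $10\delta+\zeta$ of $p$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $U_y(x)$ is uniform, $\Pr[b_y(x)\ge c]\le p(x)/(\kappa c)$ for all $c>0$. For $c\ge1$, this probability is also at least $p(x)/(\kappa c)-1/N$. Given $U_y(x)$, the remainder $S_y-b_y(x)$ has mean at most one.

For Part 1, the event $S_y\ge t-1$ falls into one of three cases.
\begin{itemize}
\item All $b_y(x)$ are at most $\delta t$. The sum $\sum_xb_y(x)\one[b_y(x)\le\delta t]$ has mean at most one. Its variance is at most $\sum_x\int_0^{\delta t}2c\Pr[b_y(x)\ge c]\,dc\le2\delta t/\kappa$. By Chebyshev's inequality, this case has probability at most $3\delta/(\kappa t)$.
\item Some $x$ has both $b_y(x)>\delta t$ and $S_y-b_y(x)>\delta t$. By Markov's inequality, this has probability at most $1/(\kappa\delta^2t^2)\le\delta/(\kappa t)$.
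\item Some $x$ has $b_y(x)\ge(1-\delta)t-1\ge(1-2\delta)t$. This has probability at most $(1+3\delta)/(\kappa t)$.
\end{itemize}

For Part 2, the probability $g_x$ that $y$ isolates $x$ satisfies
\[
g_x\ge(1-2/\theta)\Pr[b_y(x)\ge\theta+1]\ge\frac{(1-\delta)p(x)}{\kappa\theta}-\frac1N.
\]
Put $\gamma=(1+7\delta)/(\kappa\theta)$. By Part 1 and the choice of $M$,
\[
\Pr[\mathcal E_x]\ge g_x\sum_{i=0}^{M-1}(1-\gamma)^i\ge\frac{(1-\delta)g_x}{\gamma}\ge(1-9\delta)p(x)-\delta2^{-n}.
\]
The events $\mathcal E_x$ are disjoint, so $\sum_x(p(x)-\Pr[\widehat x=x])^+\le10\delta+\zeta$.
\end{proof}

\subsection{Constructing a Two-Step Tokenizer}\label{sec:two}
To \emph{plant} $x$ in a seed, draw $\alpha$ uniformly, draw $j\in[N]$ with probability $1/(\kappa j)$, and set $\beta=j-\alpha x$. Thus $\beta$ is a hash of $x$ corrupted by noise of an undisclosed magnitude. The planted seed has density $w_y(x)$ relative to a uniform seed. Since $x\ne0$ in $\mathbb F_N$, each of $\alpha$ and $\beta$ is uniform on its own.

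\begin{definition}[Two-step tokenizer]\label{def:two}
Put $\eta:=\delta/(5M)$ and $r:=\lceil2\eta^{-2}\ln(2(M+1)(n+1)/\delta)\rceil$. Given $x$, set $x_0:=1$. Draw a hidden index $I$, which is $0$ with probability $1/2$ and is otherwise uniform in $[M]$.
\begin{itemize}
\item The first step $z_1$ lists the bits of $M$ independent seeds. If $I\ge1$, then $x$ is planted in $y_I$. All other seeds are uniform.
\item The second step $z_2$ lists $r$ copies of each bit $Y_{i,j}:=\one[I=i]\,x_j$, for $0\le i\le M$ and $0\le j\le n$.
\item The decoder computes the average $\widehat f_{i,j}$ of the $r$ tokens in position $(i,j)$. It selects the first $i\ge1$ with $M\widehat f_{i,0}>\theta\widehat f_{0,0}$, or $i=0$ if there is none. It outputs the bits $\one[\widehat f_{i,j}>\widehat f_{i,0}/2]$ for $j\in[n]$.
\end{itemize}
\end{definition}

On the forward process the decoder selects $i=I$ and returns $x$, so this tokenizer is lossless.

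\begin{lemma}[Sampling by one regression]\label{lem:two}
Fix any $p$, and let $f(z_1):=\E[Y\mid z_1]$ under the forward process. Let $\widetilde f$ have entries in $[0,1]$ and satisfy $\E\|\widetilde f(z_1)-f(z_1)\|_2^2\le\delta\eta^2/8$ under the same process. Draw $z_1$ uniformly, draw the tokens of $z_2$ independently with means $\widetilde f(z_1)$, and decode. The output is within total variation $13\delta$ of $p$. For $\widetilde f=f$, this procedure is the factorized sampler.
\end{lemma}
\begin{proof}
Every bit of $z_1$ is fair under the forward process, which proves the last claim. Let $Z:=M+\sum_iS_{y_i}$. The forward law of $z_1$ has density $Z/(2M)\ge1/2$ relative to the uniform law. By Bayes' rule,
\[
f_{0,0}=\frac MZ,\qquad f_{i,j}=\frac1Z\sum_xb_{y_i}(x)\,x_j\quad\text{for }i\ge1.
\]
Now let $z_1$ be uniform. Each of the following fails with probability at most $\delta$:
\begin{itemize}
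\item $Z\le2M/\delta$, since $\E Z=2M$;
\item $\|\widetilde f-f\|_\infty\le\eta/2$, by the density bound and Markov's inequality;
\item $\|\widehat f-\widetilde f\|_\infty\le\eta/2$, by Hoeffding's inequality and a union bound.
\end{itemize}
Assume all three, so that $Z\|\widehat f-f\|_\infty\le2/5$. Since $\theta\le M$, the number $(Z/M)(M\widehat f_{i,0}-\theta\widehat f_{0,0})$ is within $4/5$ of $S_{y_i}-\theta$. On $\mathcal E_x$, the decoder therefore selects the first seed $y_i$ with $S_{y_i}\ge\theta-1$, and this seed isolates $x$.

For this seed, $Z(\widehat f_{i,j}-\widehat f_{i,0}/2)$ is within $3/5$ of $\sum_{x'}b_{y_i}(x')(x'_j-1/2)$. The latter has the sign of $x_j-1/2$ and magnitude at least $\theta/4$. So the output is $x$, and Lemma~\ref{lem:isolate} applies with $\zeta=3\delta$.
\end{proof}

\subsection{Trading Steps for Tokens}\label{sec:trade}
To match Lemma~\ref{lem:samplelower}, we test the seeds in groups. Between groups, we reset the posterior with a short extra step.

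\begin{lemma}[Steering the posterior]\label{lem:steer}
Suppose that the current history has positive likelihood $L(x)$ for every $x$. Let $\omega:\X\to(0,\infty)$ and $c\ge2$. There is a forward kernel with $c$ binary tokens that keeps all likelihoods positive and has the following property. For every $p$, with probability $1-2^{1-c}$, the factorized sampler reaches a history whose posterior is proportional to $p(x)\omega(x)$.
\end{lemma}
\begin{proof}
Choose $\gamma(x)\in(0,1/2]$ proportional to $\omega(x)/L(x)$. With probability $\gamma(x)$, the kernel emits a uniform nonconstant string. Otherwise it emits $0^c$ or $1^c$ with equal probability. Every bit is fair, so the sampler draws a uniform string. If this string is nonconstant, the new likelihood is proportional to $L\gamma$, and hence to $\omega$.
\end{proof}

\begin{lemma}[Sampling upper bound]\label{lem:trade}
Fix $\delta$, and let $4\le K\le n$. There is a lossless binary tokenizer with at most $K$ steps and $O(n^2\log n/K)$ tokens whose factorized sampler is within total variation $14\delta$ of every $p$.
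\end{lemma}
\begin{proof}
Constants may depend on $\delta$, so $M=\Theta(n)$. The shared randomness consists of $M$ uniform seeds. Put $\theta':=2M/(\kappa\delta)=O(1)$. By Part 1 of Lemma~\ref{lem:isolate}, all $S_{y_i}$ are at most $\theta'$ except with probability $\delta$. Split the seeds into $\lfloor K/2\rfloor-1$ nonempty groups of size at most $J=O(n/K)$. Each steering step below uses $\lceil\log(2K/\delta)\rceil$ tokens, so all of them succeed except with probability $\delta$.

For each group we use two steps. The first steers to $\omega:=1+\sum_iw_{y_i}$, where the sum is over the group. Given $x$, the second emits $r$ independent bits of mean $w_{y_i}(x)/\omega(x)$ for each $i$ in the group, and $r$ further independent bits of mean $1/\omega(x)$. All likelihoods remain positive. The sampler draws these bits independently with means $S_{y_i}/Z$ and $1/Z$, where $Z:=1+\sum_iS_{y_i}=O(J)$.

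Accept seed $i$ if its number of ones exceeds $\theta$ times the number of ones among the further bits. The difference of these two quantities is a sum of $r$ independent terms. Each has magnitude $O(1)$, variance $O(1/Z)$ and mean $(S_{y_i}-\theta)/Z$. If $|S_{y_i}-\theta|\ge1$, Bernstein's inequality shows that the sum has the sign of its mean except with probability $\exp(-\Omega(r/Z))$. With a suitable $r=O(J\log n)$, all these tests are correct except with probability $\delta$.

Two final steps read the sample. The first steers to $w_y$, where $y$ is the first accepted seed, or to the constant $1$ if none is accepted. The second emits $O(\log n)$ copies of every bit of the data point, and the decoder takes majorities. This makes the tokenizer lossless. On $\mathcal E_x$, and outside the failures above, $y$ isolates $x$. The posterior then gives $x$ mass at least $2/3$, so the majorities return $x$ except with probability $\delta$.

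Lemma~\ref{lem:isolate} now applies with $\zeta=4\delta$. The number of tokens is $O(KJ^2\log n+n\log n)=O(n^2\log n/K)$.
\end{proof}

\subsection{Main Result}\label{sec:main2}

\begin{theorem}[Step complexity of sampling]\label{thm:sampling}
Let $\epsilon\in(0,1/4]$.
\begin{itemize}
\item Part 1. There is a lossless two-step binary tokenizer with $\poly(n/\epsilon)$ tokens whose factorized sampler is within total variation $\epsilon$ of every distribution on $\X$. The first step of the sampler is uniform noise. The guarantee persists when the second step is learned to excess square loss $1/\poly(n/\epsilon)$.
\item Part 2. For $4\le K\le n$, let $T^*$ be the least number of tokens of a binary tokenizer with at most $K$ steps whose factorized sampler is within $\epsilon$ of every distribution on $\X$. For fixed $\epsilon$,
\[
\Omega\Big(\frac{n^2}{K\log^2n}\Big)\le T^*\le O\Big(\frac{n^2\log n}{K}\Big).
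\]
\end{itemize}
\end{theorem}
\begin{proof}
Take $\delta=\epsilon/14$. Part 1 is Lemma~\ref{lem:two}, and the upper bound in Part 2 is Lemma~\ref{lem:trade}. For the lower bound, Lemma~\ref{lem:samplelower} gives $\sum_k\sqrt{m_k}=\Omega(n/\log n)$. By the Cauchy--Schwarz inequality, this sum is at most $\sqrt{KT^*}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have determined how much the choice of forward process can help few-step generation in the worst case. For the ELBO, no architecture with a polynomial-size interface beats masking by more than $O(\log n)$ bits. For samples, one network call suffices, and the optimal number of binary tokens for $K$ steps is $n^2/K$ up to logarithmic factors.

These results count steps and tokens. They allow a particular process to be much better on structured data, and they do not bound the size of the network. In particular, the regression function in Lemma~\ref{lem:two} may be hard to compute even for a simple distribution. Lemma~\ref{lem:trade} further relies on exact conditionals at histories that may be very rare in training. Whether the same savings are possible with efficiently computable conditionals is not settled here.

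\end{document}
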